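# A Feasible Descent Method with Superlinearly Convergent Values for a Class of Degenerate Smooth Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panier and Tits showed that feasible iterates and decreasing objective values are compatible with superlinear convergence to a nondegenerate solution. We construct a feasible descent method that keeps their rate when it converges to such a solution under their assumptions. For infinitely differentiable data, its objective values converge R-superlinearly on a much larger class of problems. Two conditions are imposed near the minimizer. Feasible points must be approachable by strictly feasible points with a polynomial margin. In addition, either the objective grows with finite order away from the solution set, or small subgradients satisfy two weak Minty-type inequalities where growth fails. Multipliers need not exist, the problem need not be convex, and the objective may be flat to infinite order. The objective is evaluated only at feasible points. Lower bounds show that neither infinite differentiability nor the margin condition can be dropped. The result concerns evaluation counts: the method solves nonconvex model problems globally, in exact arithmetic.

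**Key words.** constrained optimization, feasible methods, superlinear convergence, degenerate problems, ellipsoid method

**AMS(MOS) subject classifications.** 90C30, 65K10

## 1. Introduction

When the objective of a design problem is computed by a simulator, evaluations dominate the cost, and they may be meaningless for designs that violate the constraints. For the problem

$$(\mathrm P)\qquad \min f(x)\quad\text{s.t. } x\in X=\{x\in\mathbb R^n: g_j(x)\le 0,\ j=1,\dots,m\},$$

one then wants a method that needs few evaluations and whose iterates satisfy

$$x_k\in X,\qquad f(x_{k+1})\le f(x_k). \tag{1.1}$$

Panier and Tits [14, Thm. 4.9] obtained (1.1) together with two-step superlinear convergence. They assume $C^3$ data, linearly independent active gradients, strict complementarity, second order sufficiency, and Hessian estimates that are asymptotically exact on the tangent space. Their scheme was simplified in [15] and [9]. Qi and Wei [18] relaxed the assumptions on the constraints under a strong second order condition.

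Without (1.1), superlinear convergence is possible under the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth [2], or under second order sufficiency alone [8]. Nabou and Necoara [13] preserve (1.1) with higher order Taylor models, and derive rates from convexity or a Kurdyka–Łojasiewicz inequality. For other problem formats, superlinear rates have been obtained from a Łojasiewicz exponent [19], a Hölder error bound [10], or polynomial growth [6].

All of these superlinear results rest on a power law at the solution, and smoothness does not provide one. The convex $C^\infty$ function defined by

$$\phi''(t)=e^{-1/t^2},\qquad \phi(0)=\phi'(0)=0 \tag{1.2}$$

is flat at its minimizer, and a Newton step reduces it by a factor that tends to $1/e$. Feasible methods face a second obstacle at a cusp of $X$, where there may be no feasible direction and no multiplier.

This paper presents a method that handles both difficulties, even when they occur together in a nonconvex problem. Our main result, Theorem 4.6, gives

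$$\big(f(x_k)-f(x^*)\big)^{1/k}\to0 \tag{1.2'}$$

whenever an accumulation point $x^*$ is a local minimizer satisfying hypotheses H3–H5 of § 4. Hypothesis H3 requires $C^\infty$ data. Hypothesis H4 is a margin condition weaker than MFCQ. Hypothesis H5 holds under second order sufficiency, under growth of any finite order, and under convexity, but requires none of them. Nothing is assumed about Hessian estimates. If the iterates are bounded and the data are $C^2$ everywhere, the number of evaluations per iteration is bounded.

We need more smoothness than [14], and we obtain a rate for the values instead of the iterates. Both changes are shown to be unavoidable on this class of problems. Under the assumptions of [14, Thm. 4.9], the method retains the conclusion of that theorem.

To see the idea, note that a superlinear rate amounts to reaching accuracy $\varepsilon$ with $o(\log(1/\varepsilon))$ evaluations. On a ball of radius $\rho=\varepsilon^{1/N}$, interpolation gives sufficiently accurate models at a cost of $O(N^n)$ evaluations. Minimizing these models, with a penalty for leaving the ball, yields either a nearly optimal point or a hyperplane that separates $x^*$ from the whole ball. Such a cut is deep enough to be used inside any affine subspace that passes within $\rho$ of $x^*$.

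We run the ellipsoid method in such a subspace only until one axis is shorter than a much larger radius $\varepsilon^{1/N'}$. We then discard that dimension and replace $N$ by $N'$. This stage costs about $(N^n/N')\log(1/\varepsilon)$ evaluations, an arbitrarily small multiple of $\log(1/\varepsilon)$ if $N'$ is large. After $n$ stages a single ball remains. Feasibility is obtained by modelling the constraints first, and then sampling $f$ around a point that the constraint models certify as strictly feasible.

Several ingredients are borrowed.

- Setting aside thin axes of an ellipsoid appears in [7, Ch. 6] and [11].
- Anagnostides et al. [1] obtain strict cuts from a descent step under the Minty condition and its weak form [5]. Their method, whose cost is polynomial in $\log(1/\varepsilon)$, is the closest to our cutting phase.
- Minimization over small balls is used in [4], and upper Taylor models of constraints in [13].
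- The treatment of finite order growth is the usual argument for high order regularization; compare [19].
- Unknown parameters are handled by time sharing, as in [12].

Section 2 states the algorithm and § 3 proves global convergence. The rate is established in § 4. Section 5 discusses cost and gives the lower bounds.

## 2. The algorithm

Two hypotheses are in force throughout.

H1. A point $x_0\in X$ is available.

H2. The objective and all constraint functions are of class $C^1$ on $\mathbb R^n$.

To *evaluate* a point $z$ means to compute $g_1(z),\dots,g_m(z)$ and, only if $z\in X$, also $f(z)$. We write $B(u,r)$ for the closed Euclidean ball and $t_+=\max\{t,0\}$. For each degree $D$, fix a set $\Xi_D\subset B(0,1)$ of $\binom{n+D}{n}\le(D+1)^n$ points on which interpolation by polynomials of degree at most $D$ is uniquely solvable.

The first procedure takes one model step from a point $u$, which need not be feasible.

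**PROCEDURE PROBE.**

*Parameters.* $R,\varepsilon\in(0,1)$; integers $q\ge3$ and $N\ge1$.

*Data.* $u\in\mathbb R^n$.

*Notation.* Put $\rho=\varepsilon^{1/N}$, $Q=q(2q+2)$, and

$$w(x)=(|x-u|-\rho)_+,\qquad \zeta(x)=\varepsilon+w(x)^{2q+2},\qquad \chi(x)=\min\{1,(3-|x-u|/\rho)_+\}.$$

The *model* of a function $\varphi$ with *anchor* $\bar u$ is

$$\tilde\varphi=\chi\,\Pi_{qN}+(1-\chi)\,\Pi_Q,$$

where $\Pi_D$ is the polynomial of degree at most $D$ interpolating $\varphi$ at the nodes $\bar u+\varepsilon^{q+1}\Xi_D$.

(i) Form the models $\tilde g_j$ with anchor $u$, and let

$$Y=\{x\in B(u,8R):\ \tilde g_j(x)+2\zeta(x)^q\le0,\ j=1,\dots,m\}.$$

If $Y$ is empty, the probe *fails*.

(ii) Form the model $\tilde f$, with anchor a point of $Y$ nearest to $u$. If one of the nodes is infeasible, the probe fails.

(iii) Compute a global minimizer $y$ of $\tilde f+w^q+\zeta^q$ over $Y$. Evaluate $y$ and return it. □

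The second procedure uses the ellipsoid update [7, Ch. 3]. In dimension $d$, any half of an ellipsoid cut through its center lies in an explicitly given ellipsoid whose volume is at most $e^{-1/(2d+2)}$ times the original volume. For $d=1$ this is bisection.

**PROCEDURE SWEEP.**

*Parameters.* $R$ and $q$ as above; an integer $M\ge2$; a power of two $L$; $\varepsilon=2^{-L}$.

*Data.* $c\in\mathbb R^n$.

*Phase 1.* Set $u_0=c$. For $l=0,\dots,\log_2L$, let $u_{l+1}$ be the output of the probe at $u_l$ with $N=1$.

*Phase 2.* Put $N_0=1$, $N_{l+1}=MN_l^n$, $\rho_l=\varepsilon^{1/N_l}$ and $A_0=\mathbb R^n$. For $l=0,\dots,n-1$, do the following.

(i) Let $E$ be the ball of radius $R$ in the affine space $A_l$, centered at the projection of $c$.

(ii) Repeat the following $\lceil2n(n+1)\ln(2/\rho_{l+1})\rceil$ times. Let $u$ be the center of $E$. If $|u-c|>2R$, set $\nu=c-u$. Otherwise set $\nu=y-u$, where $y$ is the output of the probe at $u$ with $N=N_l$. Replace $E$ by the updated ellipsoid containing $\{z\in E:\langle\nu,z-u\rangle\ge0\}$.

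(iii) Let $A_{l+1}$ be the hyperplane of $A_l$ through the center of $E$ that is orthogonal to a shortest axis of $E$.

Finally, probe at the single point of $A_n$ with $N=N_n$.

A phase is abandoned if one of its probes fails, or if some $\nu$ is orthogonal to $A_l$. Phase 2 is run even if Phase 1 is abandoned. □

Suitable values of $c$, $R$ and $q$ are not known, so they are enumerated. We use a sequence of *centers* $c_0,c_1,\dots$. In the *local version* $c_a=x_a$, and in the *global version* the centers enumerate $\mathbb Q^n$.

Assign to each integer $i\ge1$ a triple $(a,R,q)$, with integers $0\le a<i$ and $q\ge3$ and with $R\in\{\frac12,\frac14,\dots\}$. Do this so that every triple is assigned infinitely often. *Process $i$* runs sweeps with $c=c_a$, with these $R$ and $q$, with $M=4^i$, and with $L=1,2,4,\dots$ in succession.

**ALGORITHM B.**

*Data.* $x_0\in X$, $H_0\in\mathbb R^{n\times n}$.

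*Step 0. Initialization.* Set $k=0$.

*Step 1. First order trial* [16]. Let $(d_k,\gamma_k)$ be the solution, and $\theta_k$ the optimal value, of

$$(\mathrm{QP})\quad \min\ \gamma+\tfrac12|d|^2\quad\text{s.t. }\langle\nabla f(x_k),d\rangle\le\gamma,\quad g_j(x_k)+\langle\nabla g_j(x_k),d\rangle\le\gamma\ \ \forall j.$$

Evaluate $x_k+td_k$ for $t=1,\frac12,\frac14,\dots$ until

$$x_k+td_k\in X,\qquad f(x_k+td_k)\le f(x_k)+\tfrac12t\theta_k. \tag{2.1}$$

*Step 2. Second order trial* (after [14]). Let $I_k=\{j: g_j(x_k)+\langle\nabla g_j(x_k),d_k\rangle=\gamma_k\}$, and let $G_k$ have columns $\nabla g_j(x_k)$, $j\in I_k$. If the system

$$H_kp+G_k\lambda=-\nabla f(x_k),\qquad G_k^Tp=-g_{I_k}(x_k) \tag{2.2}$$

is singular, go to Step 3. Otherwise solve it and evaluate $x_k+p$. Let $\tilde p$ be the least norm solution of

$$g_j(x_k+p)+\langle\nabla g_j(x_k),\tilde p\rangle=-|p|^{5/2},\qquad j\in I_k,$$

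and evaluate $x_k+p+\tilde p$.

*Step 3. One evaluation for a process.* Let $i$ be such that $k+1$ is an odd multiple of $2^{i-1}$. Resume process $i$, let it make one evaluation, and suspend it.

*Step 4. Updates.* Let $x_{k+1}$ have the least objective value among $x_0$ and all feasible points evaluated so far. Choose a matrix $H_{k+1}$, increase $k$ by one, and return to Step 1. □

*Remark.* Property (1.1) holds by construction. An iteration uses gradients only at $x_k$, and makes at most three evaluations besides those of the line search.

## 3. Global convergence

Call $x\in X$ a *Fritz John point* if some convex combination of $\nabla f(x)$ and the active constraint gradients vanishes. MFCQ holds at $x$ if some vector has a negative inner product with every active constraint gradient. A Fritz John point at which MFCQ holds is a Kuhn–Tucker point.

Write $d(x)$, $\gamma(x)$ and $\theta(x)$ for the solution and value of (QP) at $x\in X$. After elimination of $\gamma$ the problem is strongly convex, so these functions are continuous. The pair $(0,0)$ is feasible for (QP), and the optimality conditions at that pair are the Fritz John conditions. Thus $\theta(x)\le0$, with equality exactly at Fritz John points, where $d(x)=0$ and $\gamma(x)=0$.

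**PROPOSITION 3.1.** *The line search terminates. If the data are $C^2$ and $\{x_k\}$ is bounded, the number of evaluations per iteration is bounded.*

*Proof.* For $x\in X$, $d=d(x)$ and $0<t\le1$, we have

$$\max\{f(x+td)-f(x),\ \max_jg_j(x+td)\}\le t\theta(x)-\tfrac12t|d|^2+o(t), \tag{3.1}$$

uniformly for $x$ in bounded sets. If $\theta(x)<0$, (2.1) follows for small $t$. If $\theta(x)=0$, it holds for $t=1$. For $C^2$ data the remainder is at most $\frac12Kt^2|d|^2$, with $K$ uniform on bounded sets. Every $t\le\min\{1,1/K\}$ is then acceptable. □

**THEOREM 3.2.** *Every accumulation point of $\{x_k\}$ is a Fritz John point, and hence a Kuhn–Tucker point if MFCQ holds there.*

*Proof.* Let $\bar x$ be an accumulation point. By monotonicity, $f(x_k)\to f(\bar x)$. Suppose that $\theta(\bar x)<0$. Along a subsequence tending to $\bar x$, (3.1) bounds the accepted steps away from zero. By (2.1) and Step 4, $f$ then decreases by a fixed amount infinitely often, which is a contradiction. □

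## 4. Rate of convergence

We first check that the rate of [14] is retained. As in the rate analysis there, the sequence is assumed to converge. The main estimate is essentially Powell's [17]. Throughout, $f^*=f(x^*)$.

**PROPOSITION 4.1.** *Let the data be $C^3$. Suppose that $x_k\to x^*$, a Kuhn–Tucker point with linearly independent active gradients, at which second order sufficiency and strict complementarity hold. Let $W$ be the Hessian of the Lagrangian at $x^*$, and let $P$ be the projector onto the orthogonal complement of the active gradients. If $H_k\to H^*$ and $PH^*P=PWP$, then*

$$f(x_{k+1})-f^*=o(f(x_k)-f^*),\qquad |x_{k+2}-x^*|=o(|x_k-x^*|).$$

*Proof.* Let $I$ be the active set and $\mu^*$ the multiplier vector. Since $(d_k,\gamma_k)\to0$, we have $I_k\subset I$ for large $k$. The multipliers of (QP) are convex weights for which the combination of gradients equals $-d_k$. By linear independence they tend to a positive multiple of $(1,\mu^*)$. Strict complementarity then gives $I_k=I$. The matrix of (2.2) therefore has a nonsingular limit.

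Put $e=x_k-x^*$ and $\eta=|g_I(x_k)|$. System (2.2) gives

$$H_k(e+p)+G_k(\lambda-\mu_I^*)=(H_k-W)e+O(|e|^2),\qquad G_k^T(e+p)=O(|e|^2).$$

Hence $p$ and $\lambda-\mu_I^*$ are $O(|e|)$. Multiply the first equation by $P$, and use $PG_k=O(|e|)$ and $e-Pe=O(\eta+|e|^2)$. Since $PWP$ is positive definite on the range of $P$, we obtain

$$e+p=o(|e|)+O(\eta).$$

Next, $\tilde p=O(|p|^2)$, and $g_j(x_k+p+\tilde p)=-|p|^{5/2}+O(|p|^3)$ for $j\in I$. So this trial point is eventually feasible. Expanding the Lagrangian at $x^*$ and using Step 4 yields

$$f(x_{k+1})-f^*\le O(|e+p+\tilde p|^2)+O(|p|^{5/2})=o(|e|^2)+O(\eta^2).$$

The same expansion, with second order sufficiency and strict complementarity, gives

$$f(x_k)-f^*\ge\kappa(|e|^2+\eta)$$

for some $\kappa>0$. The first assertion follows. Since $\eta=O(|e|)$, we also get

$$\kappa|x_{k+2}-x^*|^2\le f(x_{k+2})-f^*=o(f(x_{k+1})-f^*)=o(|e|^2).\qquad\square$$

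We now drop all the assumptions of Proposition 4.1. A vector $v$ is called a *subgradient* at $y\in X$ if, for some $K$,

$$f(x)\ge f(y)+\langle v,x-y\rangle-K|x-y|^2\quad\text{for all }x\in X\text{ near }y.$$

These are the proximal subgradients of $f$ restricted to $X$. No multipliers are involved.

Let $x^*\in X$ and $S=\{x\in X:f(x)=f^*\}$. We assume that the following hold for some $r_0\in(0,1)$ and some integer $s\ge1$, with $U=B(x^*,r_0)$.

H3. The functions $f$ and $g_j$ are $C^\infty$ on a neighborhood of $U$, and $f\ge f^*$ on $X\cap U$.

H4. For every $y\in X\cap U$ and $r\in(0,r_0]$, there is $z\in B(y,r)$ with $g_j(z)\le-r^s$ for all $j$.

H5. At least one of the following holds.

(a) $f(y)-f^*\ge\operatorname{dist}(y,S)^s$ for all $y\in X\cap U$.

(b) If $y\in X\cap U$ satisfies $f(y)-f^*<|y-x^*|^s$, then every subgradient $v$ at $y$ with $|v|\le r_0$ satisfies

$$\langle v,x^*-y\rangle\le|v|^{1+1/s},\qquad f(y)-f^*\le|v|^{1/s}. \tag{4.1}$$

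These hypotheses persist when $s$ is increased or $r_0$ is decreased. They can therefore be checked separately, and multiplicative constants in them can be absorbed.

**PROPOSITION 4.2.** *Assume H3. For suitable $r_0$ and $s$, the following statements hold.*

(i) *MFCQ at $x^*$ implies H4.*

(ii) *Quadratic growth at $x^*$, and hence second order sufficiency, implies both parts of H5.*

(iii) *H5(b) holds if, for some $K>0$, all small subgradients $v$ at feasible points $y$ near $x^*$ satisfy $f(y)-f^*\le K\langle v,y-x^*\rangle$. In particular it holds if $f$ and the $g_j$ are convex.*

(iv) *If the $g_j$ are real analytic and every feasible point near $x^*$ is a limit of strictly feasible points, then H4 holds. If $f$ and the $g_j$ are real analytic, then H5(a) holds.*

*Proof.* For (i), move from $y$ a distance $r$ along an MFCQ direction, and take $s=2$.

For (ii), take $s=3$. Then (a) holds and (b) is vacuous.

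In (iii), the assumed inequality gives $\langle v,x^*-y\rangle\le0$ and $f(y)-f^*\le Kr_0|v|$. For a convex problem it holds with $K=1$, because proximal subgradients of a convex function are ordinary subgradients.

For (iv) we use the Łojasiewicz inequality [3, Thm. 6.4]: if $\varphi$ and $\psi$ are continuous subanalytic functions on a compact subanalytic set, and $\psi$ vanishes wherever $\varphi$ does, then $|\varphi|\ge\kappa|\psi|^\beta$ for some $\kappa,\beta>0$. For H4, apply it on $(X\cap U)\times[0,r_0]$ to

$$\varphi(y,r)=\max_{z\in B(y,r)}\min_j(-g_j(z)),\qquad\psi(y,r)=r.$$

Here $\varphi>0$ whenever $r>0$. For H5(a), apply it on $X\cap U$ to $f-f^*$ and $\operatorname{dist}(\cdot,S\cap U)$. □

*Example.* With $\phi$ as in (1.2), minimize $y_1+\phi(y_3)$ subject to $y_2^2-y_1^3\le0$. The feasible set is nonconvex. At the solution $x^*=0$ there is no multiplier and no growth of finite order. Hypothesis H4 holds by (iv).

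At a feasible point with $y_1>0$, every subgradient has $(v_1,v_2)=(1-3\mu y_1^2,\,2\mu y_2)$, where $\mu\ge0$ and $\mu=0$ unless $|y_2|=y_1^{3/2}$. Thus $|v_1|\le\frac12$ forces $|v_2|\ge1/(3\sqrt{y_1})$. Small subgradients near $0$ therefore occur only where $y_1=y_2=0$. There $f(y)=\phi(y_3)\le y_3\phi'(y_3)=\langle v,y\rangle$, so H5(b) holds by (iii).

In the rest of this section we assume H3–H5 and take

$$q=2s+1.$$

The letter $C$ denotes constants that depend only on the problem, $x^*$, $r_0$, $s$ and the sets $\Xi_D$. They do not depend on $R$, $M$, $N$ or $\varepsilon$. We fix $R\in\{\frac12,\frac14,\dots\}$ with $12R\le r_0$, small enough for the finitely many inequalities of the form $CR^\kappa\le1$, $\kappa>0$, used below.

The phrase "for small $\varepsilon$" refers to a threshold that may also depend on $R$ and on $N$ or $M$, but not on $u$. In particular it includes $\rho\le R$. It is essential that $R$ does not depend on $N$, and this is why each model combines two polynomials.

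**LEMMA 4.3.** *Let $|u-x^*|\le3R$. For small $\varepsilon$ the probe at $u$ does not fail. Its output $y$ lies in $X\cap B(u,5R)$ and satisfies*

$$f(y)+w(y)^q\le f(z)+w(z)^q+C\zeta(z)\qquad\forall z\in X\cap B(u,7R). \tag{4.2}$$

*Proof.* Let $\varphi$ be $f$ or one of the $g_j$, let $x,\bar u\in B(u,8R)$, and put $h=\varepsilon^{q+1}\le\rho$. All points involved lie in $U$. The remainder of the Taylor expansion of degree $D$ at $\bar u$ is $O(h^{D+1})$ at the nodes. The Lagrange basis polynomials are $O((1+|x-\bar u|/h)^D)$ at $x$. Hence

$$|\Pi_D(x)-\varphi(x)|\le K_D(h+|x-\bar u|)^{D+1},$$

where $K_D$ depends only on $D$ and the data on $U$.

Suppose that $|\bar u-u|\le|x-u|$, so that $|x-\bar u|\le2|x-u|$. If $|x-u|\le3\rho$, the error of $\Pi_{qN}$ is at most

$$K_{qN}(7\rho)^{qN+1}\le\rho^{qN}=\varepsilon^q$$

for small $\varepsilon$. If $|x-u|\ge2\rho$, then $\rho\le w(x)$ and $|x-u|\le2w(x)$. The error of $\Pi_Q$ is then at most

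$$K_Q(5w(x))^{Q+1}\le w(x)^Q$$

by the choice of $R$. Both bounds are at most $\zeta(x)^q$, and each applies wherever its polynomial has positive weight in the model. Therefore

$$|\tilde\varphi(x)-\varphi(x)|\le\zeta(x)^q\quad\text{if }|\bar u-u|\le|x-u|\le8R. \tag{4.3}$$

This applies to the constraints on all of $B(u,8R)$, so $g_j\le-\varepsilon^q$ on $Y$.

Let $z\in X\cap B(u,7R)$. On $B(u,8R)$, the function $\zeta$ is at most $R$ and is $1$-Lipschitz. By H4 there is $z'$ with $|z'-z|\le\zeta(z)$ and $g_j(z')\le-\zeta(z)^s$. Then $z'\in B(u,8R)$ and $\zeta(z')\le2\zeta(z)$. Since $q>s$,

$$\tilde g_j(z')+2\zeta(z')^q\le-\zeta(z)^s+3\cdot2^q\zeta(z)^q\le0.$$

Thus $z'\in Y$. The choice $z=x^*$ shows that $Y$ is not empty.

The nodes for $\tilde f$ lie within $\varepsilon^{q+1}$ of a point where every $g_j\le-\varepsilon^q$. They are therefore feasible for small $\varepsilon$, and the probe does not fail. By the choice of the anchor, (4.3) applies to $f$ on $Y$. Consequently

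$$f(y)+w(y)^q\le(\tilde f+w^q+\zeta^q)(y)\le(\tilde f+w^q+\zeta^q)(z')\le(f+w^q+2\zeta^q)(z').$$

Lipschitz continuity of $f+w^q$ now gives (4.2).

Finally, take $z=x^*$ and use $f(y)\ge f^*$. This gives $w(y)^q\le(3R)^q+C\varepsilon+C(3R)^{2q+2}\le(4R)^q$, so $|y-u|\le5R$. □

The next result shows that a probe either finds a nearly optimal point or separates $x^*$ from the ball $B(u,\rho)$.

**PROPOSITION 4.4.** *Assume H5(b), and let $|u-x^*|\le3R$. For small $\varepsilon$, the output $y$ of the probe satisfies at least one of*

$$f(y)-f^*\le C\varepsilon^{1/(4s)}, \tag{4.4}$$

$$\langle y-u,x^*-u\rangle>\rho\,|y-u|. \tag{4.5}$$

*Proof.* Let $\hat y$ minimize $f+w^q+|\cdot-y|^2$ over $X\cap B(u,7R)$. Put $\hat w=w(\hat y)$ and $\delta=|\hat y-y|$. Comparison with $y$ gives

$$f(\hat y)+\hat w^q+\delta^2\le f(y)+w(y)^q. \tag{4.6}$$

With (4.2) at $z=\hat y$, this yields $\delta^2\le C\zeta(\hat y)$. Hence

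$$\delta\le C(\sqrt\varepsilon+\hat w^{q+1})\le R. \tag{4.7}$$

So $\hat y$ is interior to $B(u,7R)$. Since $w^q$ is $C^2$, the vector

$$v=-q\hat w^{q-1}\hat\nu-2(\hat y-y),\qquad\hat\nu=\frac{\hat y-u}{|\hat y-u|},$$

is a subgradient at $\hat y$. Its first term is read as zero if $\hat w=0$.

Put $\Delta=f(\hat y)-f^*\ge0$ and $\hat r=|\hat y-x^*|\le10R$. Combine (4.6) with (4.2) at $z=x^*$, and use $w(x^*)\le\hat w+\hat r$. We get

$$\Delta\le C(\varepsilon+\hat w^q+\hat r^q).$$

As $C\hat r^{q-s}\le\frac12$, it follows that

$$\Delta\ge\hat r^s\quad\Longrightarrow\quad\hat r^s\le\Delta\le C(\varepsilon+\hat w^q). \tag{4.8}$$

If instead $\Delta<\hat r^s$, then (4.1) applies to $(\hat y,v)$, because $|v|\le C(\sqrt\varepsilon+\hat w^{q-1})\le r_0$.

*Case 1: $\hat w^{q+1}\le\sqrt\varepsilon$.* Since $q\ge3$, we have $\hat w^{q-1}\le\varepsilon^{1/4}$ and $|v|\le C\varepsilon^{1/4}$. Either (4.8) or the second inequality of (4.1) gives $\Delta\le C\varepsilon^{1/(4s)}$. Since $\delta\le C\sqrt\varepsilon$, (4.4) follows.

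*Case 2: $\hat w^{q+1}>\sqrt\varepsilon$.* Now $\delta\le C\hat w^{q+1}$, $\varepsilon\le\hat w^q$ and $|v|\le C\hat w^{q-1}$. We claim that

$$\langle\hat\nu,\hat y-x^*\rangle\le C\hat w^2. \tag{4.9}$$

If $\Delta\ge\hat r^s$, then (4.8) gives $\hat r\le C\hat w^{q/s}\le C\hat w^2$, which suffices. Otherwise, the first inequality of (4.1) gives

$$q\hat w^{q-1}\langle\hat\nu,\hat y-x^*\rangle\le|v|^{1+1/s}+2\delta\hat r\le C\hat w^{q+1},$$

because $(q-1)(1+1/s)=q+1$. This proves (4.9).

Since $|\hat y-u|=\rho+\hat w$, we obtain

$$\langle\hat\nu,x^*-u\rangle\ge\rho+\hat w-C\hat w^2\ge\rho+\hat w/2.$$

The function $x\mapsto\langle x-u,x^*-u\rangle-\rho|x-u|$ is thus at least $\hat w^2/2$ at $\hat y$. It is $1$-Lipschitz, so its value at $y$ is at least $\hat w^2/2-C\hat w^{q+1}>0$. This is (4.5). □

**PROPOSITION 4.5.** *Let $|c-x^*|\le R$ and $M\ge2$. For all sufficiently large $L$, depending on $M$, the sweep makes at most $CL/M$ evaluations and evaluates a feasible point satisfying (4.4).*

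*Proof.* A probe makes at most $2(qN+1)^n+2(Q+1)^n+1\le CN^n$ evaluations. The total for the sweep is therefore at most

$$C(1+\log_2L)+C\sum_{l=0}^{n-1}N_l^n\Big(1+\frac L{N_{l+1}}\Big)+CN_n^n.$$

Since $N_l^n/N_{l+1}=1/M$, and the $N_l$ do not depend on $L$, this is at most $CL/M$ for large $L$.

Suppose first that H5(a) holds, and consider Phase 1. Put $\delta_l=\operatorname{dist}(u_l,S)$. Assume that $|u_l-x^*|\le3R$ and $\delta_l\le R$, as is true for $l=0$. Apply (4.2) with $z$ a point of $S$ nearest to $u_l$:

$$f(u_{l+1})-f^*+w(u_{l+1})^q\le\delta_l^q+C(\varepsilon+\delta_l^{2q+2}).$$

If $\delta_l^{2q+2}\le\varepsilon$, the right side is at most $C\varepsilon^{1/4}$, and (4.4) holds at $u_{l+1}$. Otherwise the right side is at most $(5\delta_l/4)^q$, and $\rho=\varepsilon\le\delta_l/4$. Using H3 and H5(a), we then get

$$|u_{l+1}-u_l|\le\tfrac32\delta_l,\qquad\delta_{l+1}\le(5\delta_l/4)^{2+1/s}\le\delta_l^2.$$

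Until the first alternative occurs, induction gives $\delta_l\le R^{2^l}$ and

$$|u_l-x^*|\le R+\tfrac32(R+R^2+\cdots)\le3R.$$

Since $R^L\le\varepsilon$, the first alternative occurs for some $l\le\log_2L$.

Suppose now that H5(b) holds, and that no probe of Phase 2 returns a feasible point satisfying (4.4). For large $L$ we have $\rho_l\le\rho_{l+1}/2$ and $\rho_n\le R$. Moreover, Lemma 4.3 and Proposition 4.4 apply with each of $N_0,\dots,N_n$. We show by induction that the phase is not abandoned and that

$$\operatorname{dist}(x^*,A_l)\le\rho_l. \tag{4.10}$$

This is clear for $l=0$. Assume it for some $l<n$, and let $z^*$ be the projection of $x^*$ on $A_l$. Projection is nonexpansive, so $z^*$ belongs to the initial ball $E$. Also $|z^*-c|\le2R$.

Let $u$ be a center met at this stage. If $|u-c|>2R$, then

$$\langle\nu,z^*-u\rangle\ge|c-u|\,(|c-u|-2R)>0.$$

Otherwise $|u-x^*|\le3R$, so the probe does not fail. By (4.5) and (4.10),

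$$\langle\nu,z^*-u\rangle\ge\langle\nu,x^*-u\rangle-\rho_l|\nu|>0.$$

In both cases $\nu$ is not orthogonal to $A_l$, and $z^*$ remains in $E$.

After $T$ cuts, the geometric mean of the semiaxes of $E$ is at most $Re^{-T/(2n(n+1))}$. The shortest semiaxis of the final ellipsoid is therefore at most $\rho_{l+1}/2$. Hence

$$\operatorname{dist}(x^*,A_{l+1})\le\rho_l+\rho_{l+1}/2\le\rho_{l+1},$$

which completes the induction.

The last probe is thus made at a point $u$ with $|u-x^*|\le\rho_n$. There (4.5) is impossible by the Cauchy–Schwarz inequality. So (4.4) holds, a contradiction. □

**THEOREM 4.6.** *Assume H1–H5, and let $x^*$ belong to the closure of the set of centers. Then, for any choice of the matrices $H_k$,*

$$\lim_{k\to\infty}\big(f(x_k)-f(x^*)\big)_+^{1/k}=0.$$

The condition on the centers always holds in the global version. It holds in both versions if $x^*$ is an accumulation point of $\{x_k\}$, and in that case $f(x_k)\ge f(x^*)$ for all $k$.

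*Proof.* Choose $a$ with $|c_a-x^*|\le R$, and let $i$ be any process assigned the triple $(a,R,q)$. Sum the costs in Proposition 4.5 over the levels $1,2,4,\dots,L$. The finitely many early levels contribute an amount independent of $L$. So, for large $L$, process $i$ completes the sweep of level $L$ within its first $C_1L/4^i$ evaluations. Here $C_1$ does not depend on $i$.

In the first $k$ iterations, process $i$ receives at least $k2^{-i}-1$ evaluations. For large $k$ it has therefore completed a sweep of some level $L\ge2^ik/(4C_1)$. Proposition 4.5 and Step 4 give $f(x_k)-f^*\le C2^{-L/(4s)}$. Hence

$$\limsup_{k\to\infty}\big(f(x_k)-f^*\big)_+^{1/k}\le2^{-2^i/(16sC_1)}.$$

The triple is assigned to arbitrarily large $i$, so the limit is zero. □

**COROLLARY 4.7.** *Suppose that $\{x\in X:f(x)\le f(x_0)\}$ is bounded and that one of the following holds.*

(i) *The data are real analytic, and $X$ is the closure of the strictly feasible set.*

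(ii) *The data are convex and $C^\infty$, and a strictly feasible point exists.*

*Then the global version makes a bounded number of evaluations per iteration, and $f(x_k)$ converges R-superlinearly to the optimal value of (P). In case (ii) the same is true of the local version.*

*Proof.* In case (ii), strict feasibility implies MFCQ at every feasible point. In both cases a global minimizer exists, and it satisfies H3–H5 by Proposition 4.2. Apply Theorem 4.6 and Proposition 3.1. For the local version in case (ii), take for $x^*$ an accumulation point, which is a global minimizer by Theorem 3.2. □

## 5. Implementation and lower bounds

Algorithm B is not offered as a practical code, and we report no experiments. Its model problems are semialgebraic and require no further evaluations, but they are nonconvex and of unbounded degree. Interpolation on closely spaced nodes presupposes exact arithmetic, and the constants grow very rapidly with $n$.

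Unlike [14], we do not deduce convergence of the whole sequence from one nondegenerate accumulation point, since Step 4 may move between minimizers of equal value. We also do not claim that H5 is necessary. The other restrictions in Theorem 4.6 are explained by the two results below.

By a *method* we now mean any deterministic rule that chooses each evaluation point from the values, and all existing derivatives, of the data at the earlier points. Its iterates are among the evaluated points. The first result is an adversary argument of the kind used for bisection [20].

**THEOREM 5.1.** *Let $\alpha_0\le\alpha_1\le\cdots$ be positive integers. For every method there is a convex function $F:\mathbb R\to\mathbb R$, with a unique minimizer $z^*\in(-1,1)$, such that for every $k\ge1$ each of the first $k$ evaluation points $z$ satisfies*

$$F(z)-F(z^*)\ge\tfrac14\,8^{-k(\alpha_k+1)},\qquad|z-z^*|\ge\tfrac12\,8^{-k}. \tag{5.1}$$

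*The function $F$ is $C^p$ whenever $\alpha_k\ge p$ for some $k$.*

*Proof.* Put $h_k=8^{-k}$ and $W_k=8^{-k\alpha_k}$, so that $W_{k+1}\le W_k/8$. Let $\sigma_0=0$ and $\sigma_{k+1}=\sigma_k\pm h_k/4$, with signs to be chosen. The intervals $J_k=[\sigma_k-h_k,\sigma_k+h_k]$ are nested. The two candidates for $J_{k+1}$ are disjoint, and both lie within $3h_k/8$ of $\sigma_k$. Let $z^*$ be the common point of the $J_k$.

By mollifying $\max\{\frac34,|t|\}$, we obtain a convex $C^\infty$ function $V$ that equals $\frac34$ for $|t|\le\frac58$ and $|t|$ for $|t|\ge\frac78$. Define

$$b_k=\frac{W_k\sigma_k-W_{k+1}\sigma_{k+1}}{W_k-W_{k+1}},\qquad T_k(z)=(W_k-W_{k+1})\,h_k\,V\Big(\frac{z-b_k}{h_k}\Big),\qquad F=\sum_{k\ge0}T_k.$$

The $r$th derivative of $T_k$ is $O(W_kh_k^{1-r})$ for $r\ge1$, which gives the asserted smoothness.

We have $|b_k-\sigma_k|\le h_k/28$. Hence $T_k$ takes its minimum value $\frac34(W_k-W_{k+1})h_k$ throughout $J_{k+1}$. Outside $J_k$ it equals $W_k|z-\sigma_k|-W_{k+1}|z-\sigma_{k+1}|$. Telescoping gives

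$$F(z)=\sum_{l<k}T_l(z)+W_k|z-\sigma_k|,\qquad z\notin J_k. \tag{5.2}$$

The point $z^*$ minimizes every $T_l$, and $\sum_{l\ge k}T_l(z^*)\le\frac34W_kh_k$. So every $z\notin J_k$ satisfies (5.1). In particular $z^*$ is the only minimizer.

It remains to choose the signs. When the method selects its $k$th point, choose $J_k$ so as to exclude that point. By (5.2), $F$ near this point depends only on $\sigma_0,\dots,\sigma_k$, so later choices do not change the answer given. The first $k$ points then all lie outside $J_k$. □

With the constraint $z^2-4\le0$, these problems satisfy H4 and H5(b). The choice $\alpha_k=p$ shows that no finite order of smoothness can replace $C^\infty$ in H3. Letting $\alpha_k\to\infty$ slowly gives $C^\infty$ problems. On these, the iterates converge at best linearly, and the limit in Theorem 4.6 is approached arbitrarily slowly.

The margin in H4 is needed as well.

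**PROPOSITION 5.2.** *For every method there is a problem with $n=2$ and $m=1$ having the following properties. Its unique solution satisfies H3 and H5, and $X$ is the closure of the strictly feasible set. Yet every feasible point $x$ among the first $k$ evaluated satisfies $f(x)-f^*\ge1/(8k^2)$.*

*Proof.* Take $\alpha_k=k+1$ in the preceding construction. The minimum value

$$F^*=\tfrac34\sum_k(W_k-W_{k+1})h_k>\tfrac12$$

does not depend on the signs. Let $\psi(t)=\operatorname{sign}(t)e^{-1/|t|}$, with $\psi(0)=0$. This function is $C^\infty$ and strictly increasing. Consider

$$\min t\quad\text{s.t. }F(z)-F^*-\psi(t)\le0.$$

Since $F(1)=1$, the starting point $(1,2)$ is feasible for every choice of signs. The unique solution is $(z^*,0)$. Increasing $t$ makes any feasible point strictly feasible.

If $(z,t)$ is feasible and $z\notin J_k$, then (5.1) gives $e^{-1/t}\ge\frac148^{-k(k+2)}$, so $t\ge1/(8k^2)$. If also $z\in J_{k-1}$, then $|z-z^*|\le2\cdot8^{1-k}$. Thus $t\ge|z-z^*|$ at feasible points near the solution, and H5 holds.

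Since $\psi$ and $F^*$ are known in advance, a method for this problem induces a method for $F$. Choosing the signs as in Theorem 5.1 keeps the $z$-coordinates of its first $k$ points outside $J_k$, which gives the bound. □
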